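# Hölder's inequality and its reverse for random vectors in arbitrary normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölder's inequality holds for a norm and its dual exactly when the underlying basis is 1-unconditional, and for some norms on $\mathbb R^n$ it fails by a factor of order $\sqrt n$ in every basis. We show that for independent uniform points in the unit ball and in the dual ball there is no such obstruction. Every norm admits a basis in which the Hölder ratio has an exponential upper tail with absolute constants, and the reverse inequality holds in every basis, up to an absolute constant, with high probability. For the worst norm and the best basis, which may depend on $t$, the probability that the ratio exceeds $t$ is $\exp(-\Theta(t^{3/2}))$ in the range $C\le t\le c\sqrt n$. We also characterize, up to constant factors, the possible eigenvalues of $\operatorname{Cov}(K)\operatorname{Cov}(K^\circ)$ for origin-symmetric convex bodies $K$. The upper bounds rely on the slicing theorem of Klartag and Lehec.

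## 1 Introduction & Main results

An inequality that is sharp for special vectors may behave quite differently for typical ones. Gluskin and Milman [10] observed that the arithmetic-geometric mean inequality (AGM inequality) can be reversed, up to a constant, at most points of the Euclidean sphere. Frühwirth and Prochno [9] carried this idea over to Hölder's inequality. For conjugate exponents $p,q\in(1,\infty)$ and independent uniform points $X\in\mathbb B_p^n$ and $Y\in\mathbb B_q^n$, they showed that
$$
\frac{\sum_{i=1}^n|X_iY_i|}{\|X\|_p\|Y\|_q}
$$
concentrates at a constant $m_{p,q}\in(0,1)$, and they described its normal fluctuations and its moderate and large deviations.

This ratio makes sense in any normed space with a basis. Let $K\subset\mathbb R^n$ be an origin-symmetric convex body with polar $K^\circ$. Let $\mathcal B=(b_i)_{i=1}^n$ be a basis with dual basis $(b_i^*)_{i=1}^n$, and put
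$$
S_{\mathcal B}(x,y):=\sum_{i=1}^n\big|\langle x,b_i^*\rangle\langle b_i,y\rangle\big| .
$$
The best constant $t$ in the Hölder inequality
$$
S_{\mathcal B}(x,y)\le t\,\|x\|_K\|y\|_{K^\circ},\qquad x,y\in\mathbb R^n, \tag{1}
$$
is the unconditional constant of $\mathcal B$. By John's theorem some basis achieves $t=\sqrt n$. Figiel, Kwapień and Pełczyński [8] showed that this order cannot be improved in general; see also [7]. So outside the unconditional setting it is Hölder's inequality itself, and not only its reverse, that is in doubt. We ask:

> *Does every normed space have a basis in which Hölder's inequality holds, up to an absolute constant, for typical pairs of vectors? If so, how rare can the exceptional pairs be made?*

The question is tied to the way in which volume is distributed in $K$ and $K^\circ$. Let
$$
\sigma_1(K)\ge\dots\ge\sigma_n(K)>0
$$
be the square roots of the eigenvalues of $\operatorname{Cov}(K)\operatorname{Cov}(K^\circ)$. These numbers are linear invariants of $K$, and for an ellipsoid they all equal $1/(n+2)$.

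For independent uniform points $X\in K$ and $Y\in K^\circ$ we have $\sum_i\sigma_i^2=\mathbb E\langle X,Y\rangle^2\le1$. Kuperberg [15] conjectured that ellipsoids maximize this sum, and Alonso-Gutiérrez [2] verified the conjectured bound for $\ell_p^n$ balls. Klartag [13] disproved it by constructing unconditional bodies with $\sigma_1\ge c$. The slicing theorem of Klartag and Lehec [14], which builds on work of Guan [11], shows together with the Santaló and Bourgain–Milman inequalities that the geometric mean of the $\sigma_i$ has order $1/n$. More recently, Böröczky, Patsalos and Saroglou [4] and Li, Wan and Zhang [17] proved sharp Santaló inequalities for unnormalized second moments. After normalization, their bounds on $\sigma_i^2$ contain a ratio of volume products, which can be exponential in $n$. As we shall see, the Hölder ratio is governed by yet another quantity, the sum $\sum_i\sigma_i$.

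### 1.1 Main results – The Hölder ratio of a normed space

Throughout, $c,C,c_1,C_1,\dots$ denote positive absolute constants, and unnumbered ones may change from line to line. We work in the following setting.

**Assumption A.** *$K\subset\mathbb R^n$ is an origin-symmetric convex body, and $X\sim\operatorname{Unif}(K)$ and $Y\sim\operatorname{Unif}(K^\circ)$ are independent.*

The Hölder ratio with respect to a basis $\mathcal B$ is
$$
\mathcal R_{K,\mathcal B}:=\frac{S_{\mathcal B}(X,Y)}{\|X\|_K\,\|Y\|_{K^\circ}} .
$$
Its law does not change if the uniform distributions are replaced by the cone measures on the boundaries. For $K=\mathbb B_p^n$ and the standard basis it is the ratio of [9].

#### 1.1.1 Hölder's inequality and its reverse

**Theorem A** (Two-sided Hölder inequality). *Under Assumption A the following hold.*

*(i) There are a basis $\mathcal B$ and an origin-symmetric ellipsoid $\mathcal E$ such that, for all $t>0$,*
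$$
\mathbb P[\mathcal R_{K,\mathcal B}>t]\le 2e^{-ct},\qquad
\mathbb P[X\notin t\mathcal E]\le 2e^{-ct^2},\qquad
\mathbb P[Y\notin t\mathcal E^\circ]\le 2e^{-ct^2}.
$$

*(ii) For every basis $\mathcal B$ and every $\varepsilon>0$,*
$$
\mathbb P[\mathcal R_{K,\mathcal B}\le\varepsilon]\le (C\varepsilon)^{n/2}.
$$

**Remark 1.1.** In particular, every normed space has a basis in which $c\le\mathcal R_{K,\mathcal B}\le C$ with probability at least $0.99$. Part (ii) is a short consequence of the Bourgain–Milman inequality, and the main assertion is part (i).

Milman's $M$-ellipsoid [18] captures a proportion $e^{-Cn}$ of $K$, while its polar captures a proportion $e^{-Cn}$ of $K^\circ$. The slicing theorem gives ellipsoids of the right volume radius that capture most of $K$ and most of $K^\circ$, but it treats the two bodies separately. Part (i) says that these two ellipsoids can be taken polar to each other, up to an absolute factor.

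#### 1.1.2 Large deviations for $\mathcal R_{K,\mathcal B}$

The failure probability of (1) that can be guaranteed in every $n$-dimensional space is
$$
\Psi_n(t):=\sup_K\ \inf_{\mathcal B}\ \mathbb P[\mathcal R_{K,\mathcal B}>t].
$$
By John's theorem, $\Psi_n(t)=0$ for $t\ge\sqrt n$. Below this threshold we determine the order of $\log\Psi_n(t)$.

**Theorem B** (Optimal tail exponent).

*(i) Under Assumption A, for every $t\ge C$ there is a basis $\mathcal B$, depending on $K$ and $t$, such that*
$$
\mathbb P[\mathcal R_{K,\mathcal B}>t]\le e^{-ct^{3/2}} .
$$
*It can be chosen so that it also satisfies Theorem A(i).*

*(ii) If $1\le t\le c\sqrt n$, there is an origin-symmetric convex body $K\subset\mathbb R^n$, depending on $t$, such that for every basis $\mathcal B$,*
$$
\mathbb P[\mathcal R_{K,\mathcal B}>t]\ge e^{-Ct^{3/2}} .
$$

*Hence $e^{-Ct^{3/2}}\le\Psi_n(t)\le e^{-ct^{3/2}}$ whenever $C\le t\le c\sqrt n$.*

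**Remark 1.2.** The exponent comes from balancing two terms. Outside an event of probability $e^{-p}$, the directions with $\sigma_i\ge1/k$ cost $C\sqrt k$, as in John's theorem, and the remaining ones cost $C(1+p^2/k)$. We leave open whether one basis can achieve the exponent $3/2$ for all $t$ simultaneously.

#### 1.1.3 The mean of $\mathcal R_{K,\mathcal B}$ and the covariance spectrum

**Theorem C** (Covariance spectrum).

*(i) Under Assumption A,*
$$
\frac12\sum_{i=1}^n\sigma_i(K)\le\Big(\frac n{n+1}\Big)^2\inf_{\mathcal B}\mathbb E\,\mathcal R_{K,\mathcal B}\le\sum_{i=1}^n\sigma_i(K), \tag{2}
$$
*and*
$$
\sum_{i=1}^n\sigma_i(K)\le C,\qquad \sum_{i=1}^n\frac1{\sigma_i(K)}\le 2(n+1)(n+2). \tag{3}
$$

*(ii) Conversely, let $A\ge1$ and let $s_1\ge\dots\ge s_n>0$ satisfy $\sum_i s_i\le A$ and $\sum_i1/s_i\le An^2$. Then there is an unconditional convex body $K\subset\mathbb R^n$ with*
$$
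cA^{-2}s_i\le\sigma_i(K)\le CA^2s_i,\qquad i=1,\dots,n .
$$

**Remark 1.3.** Up to constant factors, the inequalities (3) are therefore the only constraints on the spectrum, and every spectrum already occurs for an unconditional body. The choice $s=(1,\frac1n,\dots,\frac1n)$ recovers Klartag's phenomenon $\sigma_1\ge c$. The sequence $s_i=1/i$ has bounded sum of squares and geometric mean of order $1/n$, but it is excluded by (3).

**Remark 1.4.** The use of the slicing theorem cannot be avoided. If $L_K$ denotes the isotropic constant, then
$$
\Big(\prod_i\sigma_i\Big)^{1/n}=L_KL_{K^\circ}\big(\operatorname{vol}(K)\operatorname{vol}(K^\circ)\big)^{1/n}.
$$
By the AGM inequality, the Bourgain–Milman inequality and $L_{K^\circ}\ge c$, the first bound in (3) implies $L_K\le C$. By (2), so does Theorem A(i).

## 2 Notation and Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_K$ for the norm with unit ball $K$, and $\operatorname{Cov}(K)$ for the covariance matrix of $\operatorname{Unif}(K)$. A set is unconditional if it is invariant under sign changes of the coordinates. A random vector is isotropic if it is centered with identity covariance, and $h$ denotes differential entropy. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{S_1}$ are the operator, Hilbert–Schmidt and trace norms.

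Put $\bar X:=X/\|X\|_K$ and $\bar Y:=Y/\|Y\|_{K^\circ}$, so that
$$
\mathcal R_{K,\mathcal B}=S_{\mathcal B}(\bar X,\bar Y)\ge S_{\mathcal B}(X,Y).
$$
The variable $\|X\|_K^n$ is uniform on $[0,1]$ and independent of $\bar X$. Hence, for every seminorm $\phi$ and every $p\ge1$,
$$
\|\phi(\bar X)\|_{L_p}=(1+p/n)^{1/p}\|\phi(X)\|_{L_p}\le e\,\|\phi(X)\|_{L_p}. \tag{4}
$$

For positive definite $A$ and $B$, the matrix $M=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$ satisfies
$$
MAM=B,\qquad \operatorname{tr}(MA)=\operatorname{tr}(M^{-1}B)=\|A^{1/2}B^{1/2}\|_{S_1}. \tag{5}
$$
Take $A=\operatorname{Cov}(K)$ and $B=\operatorname{Cov}(K^\circ)$, and replace $K$ by a suitable rotation of $M^{1/2}K$. We then have
$$
\operatorname{Cov}(K)=\operatorname{Cov}(K^\circ)=\Sigma:=\operatorname{diag}(\sigma_1,\dots,\sigma_n),
$$
and we call such a body *balanced*. Applying the same invertible linear map to $K$ and $\mathcal B$ does not change the law of $\mathcal R_{K,\mathcal B}$. We may therefore assume that $K$ is balanced whenever this is convenient.

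### 2.2 Basics from convex geometry and probability

We use four known theorems.

**Proposition 2.1** (Slicing theorem; Klartag and Lehec [14]). *There is an absolute constant $L$ such that every isotropic log-concave vector $Z$ in $\mathbb R^k$ satisfies $h(Z)\ge-k\log L$.*

**Proposition 2.2** (Paouris [19]; for this form see [1]). *If $Z$ is a centered log-concave vector with covariance matrix $A$, then for all $p\ge1$,*
$$
\big\|\,|Z|\,\big\|_{L_p}\le C\big(\sqrt{\operatorname{tr}A}+p\,\|A\|_{\rm op}^{1/2}\big).
$$

**Proposition 2.3** (Bourgain and Milman [5]). *Every origin-symmetric convex body $K\subset\mathbb R^n$ satisfies $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\ge(c/n)^n$.*

**Proposition 2.4** (Kashin [12]). *For every $k\ge1$ there are $u_1,\dots,u_{2k}\in\mathbb R^k$ such that, for all $\theta\in\mathbb R^k$,*
$$
\sum_j\langle u_j,\theta\rangle^2=|\theta|^2,\qquad\sum_j|\langle u_j,\theta\rangle|\ge c\sqrt k\,|\theta| .
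$$

We also use the following classical facts; see [3] for background.

- Marginals and conditional laws of log-concave densities are log-concave.
- A symmetric log-concave random variable with variance $s^2>0$ has first absolute moment at least $s/\sqrt2$ and density at most $1/s$.
- (Anderson) If $\mu$ is even and log-concave and $T$ is symmetric and convex, then $\mu(T+z)\le\mu(T)$ for all $z$.
- (Šidák) The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

## 3 Proofs of the main results

The inequality $\langle X,Y\rangle\le1$ holds under every coupling of $X$ and $Y$, and not only under the independent one. We exploit this by means of the following lemma. Related comparisons between log-concave and Gaussian vectors, in the convex order, were recently obtained by Brazitikos [6]. We give a direct proof based on the Knothe–Rosenblatt map.

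**Lemma 3.1.** *Any two isotropic log-concave vectors $\xi,\eta$ in $\mathbb R^n$ can be coupled so that $\mathbb E[\xi_i\eta_i]\ge c_1$ for all $i$.*

*Proof.* Put $c_0:=1/(L\sqrt{2\pi e})$. The one-dimensional Gaussian in Proposition 2.1 shows that $c_0\le1$.

*Step 1.* We couple $\xi$ with a standard Gaussian vector $G$ so that $\mathbb E[\xi G^T]=c_0I$.

The matrices $\mathbb E[\xi G^T]$ arising from all couplings form a convex set. This set is compact because the marginals are fixed and have finite second moments. By separation, it suffices to find for each matrix $M$ a coupling with
$$
\mathbb E\langle\xi,MG\rangle\ge c_0\operatorname{tr}M .
$$
Write $M=PO$ with $P$ positive semidefinite and $O$ orthogonal. Then $OG$ is standard Gaussian and $\operatorname{tr}M\le\operatorname{tr}P$. After a change of orthonormal coordinates we may thus assume that $M=\operatorname{diag}(m_1,\dots,m_n)$ with $m_1\ge\dots\ge m_n\ge m_{n+1}:=0$.

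Define $\xi_i=T_i(G_i)$ recursively. Here $T_i$ is the increasing map that transports $\mathcal N(0,1)$ to the conditional law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. If $f_i$ is the log-concave density of that law and $\varphi$ is the Gaussian density, then $T_i'=\varphi/(f_i\circ T_i)$. Gaussian integration by parts and Jensen's inequality give
$$
\mathbb E[\xi_iG_i]=\mathbb E\,T_i'(G_i)\ge\exp\big(\mathbb E\log T_i'(G_i)\big)=\frac{e^{h(\xi_i\mid\xi_1,\dots,\xi_{i-1})}}{\sqrt{2\pi e}} .
$$
Each marginal $(\xi_1,\dots,\xi_k)$ is isotropic and log-concave. By the AGM inequality, the chain rule for entropy and Proposition 2.1,
$$
\sum_{i\le k}\mathbb E[\xi_iG_i]\ge\frac{k\,e^{h(\xi_1,\dots,\xi_k)/k}}{\sqrt{2\pi e}}\ge c_0k,\qquad k=1,\dots,n.
$$
Multiplying by $m_k-m_{k+1}\ge0$ and summing over $k$ yields $\mathbb E\langle\xi,MG\rangle\ge c_0\operatorname{tr}M$.

*Step 2.* Let $\kappa:=c_0^2/2$, and let $G,G'$ be jointly Gaussian standard vectors with $\mathbb E[G'G^T]=\kappa I$. Couple $\xi$ to $G$ and $\eta$ to $G'$ as in Step 1, conditionally independently given $(G,G')$.

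The functions $f(G)=\mathbb E[\xi_i\mid G]$ and $g(G')=\mathbb E[\eta_i\mid G']$ have mean zero and $L_2$-norm at most one. In their Hermite expansions $f=\sum_jf^{(j)}$ and $g=\sum_jg^{(j)}$, both terms of degree one equal $x\mapsto c_0x_i$. Therefore
$$
\mathbb E[\xi_i\eta_i]=\mathbb E[f(G)g(G')]=\kappa c_0^2+\sum_{j\ge2}\kappa^j\langle f^{(j)},g^{(j)}\rangle_{L_2}\ge\kappa c_0^2-\kappa^2=\frac{c_0^4}4=:c_1 .
$$
∎

**Lemma 3.2.** *Under Assumption A we have $\sum_i\sigma_i\le1/c_1$. Suppose in addition that $K$ is balanced. For real $k\ge1$, let $P_k$ be the projection onto the coordinates with $\sigma_i\ge1/k$, and let $Q_k:=I-P_k$. Then $\operatorname{rank}P_k\le k/c_1$, and*
$$
|P_kx|\le\sqrt k\quad(x\in K\cup K^\circ),\qquad
\big\|\,|Q_k\bar X|\,\big\|_{L_p},\ \big\|\,|Q_k\bar Y|\,\big\|_{L_p}\le C\Big(1+\frac p{\sqrt k}\Big)\quad(p\ge1).
$$

*Proof.* We may assume throughout that $K$ is balanced. Couple copies $\xi$ of $\Sigma^{-1/2}X$ and $\eta$ of $\Sigma^{-1/2}Y$ as in Lemma 3.1. Since $\Sigma^{1/2}\xi\in K$ and $\Sigma^{1/2}\eta\in K^\circ$,
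$$
1\ge\mathbb E\langle\Sigma^{1/2}\xi,\Sigma^{1/2}\eta\rangle\ge c_1\sum_i\sigma_i .
$$
The rank bound follows. For $x\in K$ we have
$$
|P_kx|^2\le k\sum_i\sigma_ix_i^2=k\,\mathbb E\langle x,Y\rangle^2\le k,
$$
and the same argument applies to $K^\circ$. Finally, the covariance matrices of $Q_kX$ and $Q_kY$ have trace at most $1/c_1$ and operator norm at most $1/k$. The moment bounds now follow from Proposition 2.2 and (4). ∎

### 3.1 Proof of Theorem A

*Proof of Theorem A(i).* Let $K$ be balanced. Lemma 3.2 with $k=p$ shows that $|\bar X|$ and $|\bar Y|$ have $L_p$-norm at most $C\sqrt p$ for every $p\ge1$. Consequently,
$$
\mathbb P[|\bar X|>t]\le2e^{-ct^2},\qquad\mathbb P[|\bar Y|>t]\le2e^{-ct^2}.
$$
Since $|X|\le|\bar X|$ and $|Y|\le|\bar Y|$, we can take $\mathcal E=\mathbb B_2^n$. For *every* orthonormal basis $\mathcal B$, the Cauchy–Schwarz inequality gives $\mathcal R_{K,\mathcal B}\le|\bar X||\bar Y|$. Hence
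$$
\mathbb P[\mathcal R_{K,\mathcal B}>t]\le\min\{1,4e^{-ct}\}\le2e^{-ct/2}.
$$
∎

*Proof of Theorem A(ii).* We first show that every convex body $D\subset\mathbb R^n$ satisfies
$$
\int_D\prod_i|x_i|^{-1/2}\,dx\le C^n\operatorname{vol}(D)^{1/2}. \tag{6}
$$
Steiner symmetrization in a coordinate direction preserves the volume and does not decrease the integral. So we may assume that $D$ is unconditional.

Let $a$ maximize $\prod_ia_i$ over $D\cap[0,\infty)^n$. Then $\prod_ia_i\le\operatorname{vol}(D)$, and maximality gives $\sum_i|x_i|/a_i\le n$ on $D$. The left-hand side of (6) is thus at most
$$
e^n\prod_i\int_{\mathbb R}e^{-|s|/a_i}|s|^{-1/2}\,ds=(2e\sqrt\pi)^n\prod_ia_i^{1/2},
$$
which proves (6).

By linear invariance, we may take $\mathcal B$ to be the standard basis. The AGM inequality gives $\mathcal R_{K,\mathcal B}\ge n\prod_i|X_iY_i|^{1/n}$. By Markov's inequality, independence, (6) and Proposition 2.3,
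$$
\mathbb P[\mathcal R_{K,\mathcal B}\le\varepsilon]\le\Big(\frac\varepsilon n\Big)^{n/2}\mathbb E\prod_i|X_iY_i|^{-1/2}\le\Big(\frac\varepsilon n\Big)^{n/2}\frac{C^{2n}}{\sqrt{\operatorname{vol}(K)\operatorname{vol}(K^\circ)}}\le(C'\varepsilon)^{n/2}.
$$
∎

### 3.2 Proof of Theorem B

For the upper bound we need a version of John's estimate for sets that are close to a subspace of small dimension. Its proof is a variant of the classical trace duality argument for factorization through Hilbert space.

**Lemma 3.3.** *Let $D,D'\subset\mathbb R^n$ be nonempty compact sets with $|\langle x,y\rangle|\le1$ on $D\times D'$. Let $P$ be an orthogonal projection of rank $r$, let $Q=I-P$, and suppose that $|Qx|\le a$ on $D\cup D'$. Then for every $s>\sqrt r+a^2$ there is an orthonormal basis $\mathcal B$ with $S_{\mathcal B}\le s$ on $D\times D'$.*

*Proof.* Let $A\in\operatorname{conv}\{xx^T:x\in D\}$ and $B\in\operatorname{conv}\{yy^T:y\in D'\}$, and put $W=A^{1/2}B^{1/2}$. Then $\|W\|_{\rm HS}^2=\operatorname{tr}(AB)\le1$.

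Let $\Pi$ be the orthogonal projection onto the range of $A^{1/2}PB^{1/2}$. It has rank at most $r$, and
$$
W=\Pi W+(I-\Pi)A^{1/2}QB^{1/2}.
$$
Hence
$$
\|W\|_{S_1}\le\sqrt r\,\|W\|_{\rm HS}+\|A^{1/2}Q\|_{\rm HS}\|QB^{1/2}\|_{\rm HS}\le\sqrt r+a^2 .
$$
Applying (5) to $A+\delta I$ and $B+\delta I$ and letting $\delta\downarrow0$, we obtain
$$
\inf_{M\succ0}\tfrac12\big(\operatorname{tr}(MA)+\operatorname{tr}(M^{-1}B)\big)\le\sqrt r+a^2 .
$$
The expression under the infimum is convex in $M$ and linear in $(A,B)$, and $(A,B)$ ranges over a compact convex set. By the minimax theorem [20], there is a single $M\succ0$ such that
$$
\tfrac12\big(\langle Mx,x\rangle+\langle M^{-1}y,y\rangle\big)\le s\qquad\text{for all }x\in D,\ y\in D'.
$$
If $\mathcal B$ is an orthonormal eigenbasis of $M$, then the left-hand side is at least $S_{\mathcal B}(x,y)$. ∎

*Proof of Theorem B(i).* Let $K$ be balanced, let $p\ge1$, and put $k=p^{4/3}$. By Lemma 3.2 and Markov's inequality, there is $a\le Cp^{1/3}$ such that the sets
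$$
D=\{x\in K:|Q_kx|\le a\},\qquad D'=\{y\in K^\circ:|Q_ky|\le a\}
$$
satisfy $\mathbb P[(\bar X,\bar Y)\notin D\times D']\le2e^{-2p}\le e^{-p}$. Moreover, $\sqrt{\operatorname{rank}P_k}+a^2<C_1p^{2/3}$.

Lemma 3.3 provides an orthonormal basis with $\mathbb P[\mathcal R_{K,\mathcal B}>C_1p^{2/3}]\le e^{-p}$. For $t\ge C_1$ choose $p=(t/C_1)^{3/2}$. Being orthonormal, the basis also satisfies Theorem A(i). ∎

For the lower bound we must control the volume distribution of a body and of its polar at the same time. We use $N$ auxiliary coordinates for this purpose. The underlying idea is taken from Klartag's example [13]: a cross-polytope can be cut by a Euclidean ball while its volume and that of its polar change only by constant factors.

Let $n=N+k$ with $N,k\ge1$. Define $\alpha,\beta>0$ by
$$
\alpha\beta=\frac{10}9,\qquad\frac{2\alpha^2}N=\frac{\beta^2N}3 .
$$
For origin-symmetric convex bodies $D_1,D_2\subset\mathbb R^k$, consider the following subsets of $\mathbb R^N\times\mathbb R^k$:
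$$
K_1:=\Big\{(x,\xi):\frac{\|x\|_1}\alpha+\|\xi\|_{D_1}\le1\Big\},\qquad
K_2:=\Big\{(x,\xi):\frac{\|x\|_\infty}\beta+\|\xi\|_{D_2}\le1\Big\}.
$$
For $\nu=1,2$, the $\mathbb R^k$-marginal $\mu_\nu$ of $\operatorname{Unif}(K_\nu)$ is even and log-concave, with density proportional to $(1-\|\xi\|_{D_\nu})_+^N$. For a compact set $T\subset\mathbb R^k$ put
$$
K_\nu(T):=\big\{(x,\xi)\in K_\nu:\ |x|^2\le\tfrac{19}{20},\ \xi\in T\big\}.
$$

**Lemma 3.4.** *In this setting the following hold.*

*(a) $\operatorname{vol}(K_\nu(T))\ge\frac1{25}\,\mu_\nu(T)\operatorname{vol}(K_\nu)$.*

*(b) Suppose that $\langle\xi,\eta\rangle\le\frac1{10}$ on $D_1^\circ\times D_2^\circ$. Let $T_1,T_2$ be symmetric compact sets with $\langle\xi,\eta\rangle\le\frac1{20}$ on $T_1\times T_2$. Then $K:=\operatorname{conv}(K_1(T_1)\cup K_2^\circ)$ satisfies*
$$
K_1(T_1)\subset K\subset K_1,\qquad K_2(T_2)\subset K^\circ\subset K_2 .
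$$

*(c) If $D_\nu=\operatorname{conv}\{\pm w_j\}$ for a finite family with $\sum_j\langle w_j,\theta\rangle^2\le\Lambda|\theta|^2$ for all $\theta$, then $\int|\xi|^2\,d\mu_\nu\le2k\Lambda/n^2$.*

*Proof.* (a) Given $\xi$, the component $x$ is uniform on a dilate, with factor at most one, of $\alpha\mathbb B_1^N$ or $\beta\mathbb B_\infty^N$. The conditional mean of $|x|^2$ is therefore at most
$$
\frac{2\alpha^2}N=\frac{\beta^2N}3=\frac{10}9\sqrt{\frac23}<0.91 .
$$
By Markov's inequality, $|x|^2\le\frac{19}{20}$ has conditional probability at least $\frac1{25}$.

(b) We have $K_1^\circ=\alpha^{-1}\mathbb B_\infty^N\times D_1^\circ$ and $K_2^\circ=\beta^{-1}\mathbb B_1^N\times D_2^\circ$. The scalar product on $K_1^\circ\times K_2^\circ$ is thus at most $\frac9{10}+\frac1{10}=1$. Hence $K_2^\circ\subset K_1$, and so $K\subset K_1$. On $K_1(T_1)\times K_2(T_2)$ the scalar product is at most $\frac{19}{20}+\frac1{20}=1$. Since $K^\circ=K_1(T_1)^\circ\cap K_2$, the remaining inclusions follow.

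(c) Triangulate $\partial D_\nu$ using only its vertices, and condition $\mu_\nu$ on the cone over one of the simplices. Then $\xi=\sum_{i=1}^k\pm\delta_iw_{j_i}$ with distinct indices $j_i$. The vector $(\delta_i)$ has density proportional to $(1-\sum_i\delta_i)^N$ on the standard simplex, so that $\mathbb E\delta_i^2=2/((n+1)(n+2))$. It remains to note that $|\xi|^2\le\Lambda\sum_i\delta_i^2$. ∎

The next lemma supplies $O(k)$ vectors that witness the failure of (1) in every basis. Using Kashin's theorem for such lower bounds goes back to Figiel and Johnson [7]. For us it is essential that the number of witnesses is linear in $k$.

**Lemma 3.5.** *For every $k\ge1$ there are $u_1,\dots,u_{2k}\in\mathbb R^k$ and $v_1,\dots,v_m\in\mathbb R^k$, with $m=4096k$, that have the following properties.*

*(a) $\sum_j\langle u_j,\theta\rangle^2+\sum_\ell\langle v_\ell,\theta\rangle^2\le C|\theta|^2$ for all $\theta$.*

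*(b) $|\langle u_j,v_\ell\rangle|\le k^{-1/2}$ for all $j,\ell$.*

*(c) For every finite decomposition $I_k=\sum_ig_if_i^T$ there are $j,\ell$ with $\sum_i|\langle u_j,f_i\rangle\langle g_i,v_\ell\rangle|\ge c$.*

*Proof.* Take the $u_j$ from Proposition 2.4, and note that $|u_j|\le1$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$ and let
$$
T=\{z:|\langle u_j,z\rangle|\le1\text{ for all }j\}.
$$
By Šidák's inequality, $\gamma(T)\ge4^{-k}$. Let $Z$ have law $\gamma$ conditioned on $T$, and let $\Gamma$ be its covariance matrix. Its density is at most $4^k(2\pi)^{-k/2}$, so
$$
\tfrac k2\log(2\pi)-k\log4\le h(Z)\le\tfrac12\log\big((2\pi e)^k\det\Gamma\big).
$$
Hence $\det\Gamma\ge(16e)^{-k}$, and the AGM inequality gives $\operatorname{tr}\Gamma^{1/2}\ge k/7$.

Let $Z_1,\dots,Z_m$ be independent copies of $Z$. By Anderson's inequality,
$$
\mathbb Ee^{\langle Z,\theta\rangle}=e^{|\theta|^2/2}\,\frac{\gamma(T-\theta)}{\gamma(T)}\le e^{|\theta|^2/2}.
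$$
Thus $\sum_\ell w_\ell\langle Z_\ell,\theta\rangle$ is subgaussian with constant one for all unit vectors $w\in\mathbb R^m$ and $\theta\in\mathbb R^k$. A union bound over $\frac14$-nets of the two spheres shows that, with probability at least $3/4$,
$$
\sum_\ell\langle Z_\ell,\theta\rangle^2\le Ck|\theta|^2\qquad\text{for all }\theta. \tag{7}
$$

Next put $\tilde Z_\ell=\Gamma^{-1/2}Z_\ell$. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] give, with independent random signs $\varepsilon_\ell$,
$$
\mathbb E\sup_{|\theta|=1}\Big|\frac1m\sum_\ell|\langle\tilde Z_\ell,\theta\rangle|-\mathbb E|\langle\tilde Z_1,\theta\rangle|\Big|\le\frac4m\,\mathbb E\Big|\sum_\ell\varepsilon_\ell\tilde Z_\ell\Big|\le4\sqrt{\frac km}=\frac1{16}.
$$
Since $\mathbb E|\langle\tilde Z_1,\theta\rangle|\ge1/\sqrt2$ for unit $\theta$, Markov's inequality shows that, with probability at least $3/4$,
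$$
\frac1m\sum_\ell|\langle Z_\ell,g\rangle|\ge\frac14|\Gamma^{1/2}g|\qquad\text{for all }g\in\mathbb R^k. \tag{8}
$$

Fix a realization satisfying (7) and (8), and set $v_\ell=Z_\ell/\sqrt k$. Then (a) and (b) hold. By Proposition 2.4 and (8), the average over $(j,\ell)$ of the sum in (c) is at least
$$
\frac ck\sum_i|f_i|\,|\Gamma^{1/2}g_i|\ge\frac ck\sum_i\langle f_i,\Gamma^{1/2}g_i\rangle=\frac ck\operatorname{tr}\Gamma^{1/2}\ge\frac c7 .
$$
∎

*Proof of Theorem B(ii).* Fix $k\ge1$ and the vectors of Lemma 3.5. There is an absolute constant $\Lambda_0\ge1$ such that the bound in Lemma 3.5(a) holds with $C=\Lambda_0$ after the unit vectors $e_1,\dots,e_k$ are added to the family. Define $\varepsilon_0$ by $2\Lambda_0\varepsilon_0^2=1/800$, and assume that $n\ge4k/\varepsilon_0$.

*Step 1: the body.* Put $\lambda=\varepsilon_0n/\sqrt k$ and
$$
D_1=\lambda\operatorname{conv}\{\pm u_j,\pm e_i\},\qquad D_2=\lambda\operatorname{conv}\{\pm v_\ell,\pm e_i\}.
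$$
Both bodies contain $(\lambda/\sqrt k)\mathbb B_2^k\supset4\mathbb B_2^k$. Hence the scalar product on $D_1^\circ\times D_2^\circ$ is at most $1/16$. By Lemma 3.4(c) we have $\int|\xi|^2d\mu_\nu\le1/800$, and so
$$
\mu_\nu\big(\tfrac1{20}\mathbb B_2^k\big)\ge\tfrac12,\qquad\nu=1,2. \tag{9}
$$

Let $\xi_j=k^{1/4}u_j/10$ and $\eta_\ell=k^{1/4}v_\ell/10$, so that $|\langle\xi_j,\eta_\ell\rangle|\le1/100$. Define
$$
W_1=\Big\{\xi:|\xi|\le\tfrac1{10},\ \max_\ell|\langle\xi,\eta_\ell\rangle|\le\tfrac1{100}\Big\},\qquad
W_2=\Big\{\eta:|\eta|\le\tfrac1{10},\ \max_j|\langle\xi_j,\eta\rangle|\le\tfrac1{100}\Big\},
$$
and let
$$
T_1=\bigcup_j(W_1\pm\xi_j),\qquad T_2=\bigcup_\ell(W_2\pm\eta_\ell).
$$
The scalar product on $T_1\times T_2$ is at most $4/100$. Let $K$ be the body given by Lemma 3.4(b).

*Step 2: the sets $W_\nu$ are not too small.* For $\xi\in\frac1{20}\mathbb B_2^k$, let $z(\xi)\in\mathbb Z^m$ be obtained by rounding each number $100\langle\xi,\eta_\ell\rangle$ to a nearest integer. Rounding at most doubles an absolute value. Hence Lemma 3.5(a) gives
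$$
\|z(\xi)\|_1\le|z(\xi)|^2\le C\sqrt k .
$$
So $z(\xi)$ takes at most $(2m+1)^{C\sqrt k}\le e^{C'k^{3/4}}$ values. Two points with the same value differ by an element of $W_1$. Thus $\frac1{20}\mathbb B_2^k$ is covered by at most $e^{C'k^{3/4}}$ translates of $W_1$. The same argument applies to $W_2$. By (9) and Anderson's inequality,
$$
\mu_\nu(W_\nu)\ge e^{-Ck^{3/4}},\qquad\nu=1,2. \tag{10}
$$

*Step 3: translating large sets.* Put
$$
\delta:=\frac{k^{1/4}}{10\lambda}=\frac{k^{3/4}}{10\varepsilon_0n}\le\frac1{40}.
$$
Then $\|\xi_j\|_{D_1}\le\delta$ and $\|\eta_\ell\|_{D_2}\le\delta$. The sets $H_\nu:=(1-\delta)K_\nu(W_\nu)$ therefore satisfy, for all $j$ and $\ell$,
$$
H_1\pm(0,\xi_j)\subset K_1(T_1)\subset K,\qquad H_2\pm(0,\eta_\ell)\subset K_2(T_2)\subset K^\circ . \tag{11}
$$
We have $K\subset K_1$, $K^\circ\subset K_2$ and $(1-\delta)^n\ge e^{-Ck^{3/4}}$. Together with Lemma 3.4(a) and (10), this yields
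$$
\frac{\operatorname{vol}(H_1)\operatorname{vol}(H_2)}{\operatorname{vol}(K)\operatorname{vol}(K^\circ)}\ge e^{-Ck^{3/4}}. \tag{12}
$$

*Step 4: an arbitrary basis.* Let $\mathcal B$ be any basis of $\mathbb R^n$, and let $f_i$ and $g_i$ be the $\mathbb R^k$-components of $b_i^*$ and $b_i$. Then $\sum_ig_if_i^T=I_k$. By Lemma 3.5(c), there are $j$ and $\ell$ such that $x_0=(0,\xi_j)$ and $y_0=(0,\eta_\ell)$ satisfy $S_{\mathcal B}(x_0,y_0)\ge c_2\sqrt k$.

The function $S_{\mathcal B}$ is a seminorm in each variable. So for every $(x,y)\in H_1\times H_2$, at least one of the four pairs $(x\pm x_0,y\pm y_0)$ has $S_{\mathcal B}\ge c_2\sqrt k$. One choice of signs works on at least a quarter of $H_1\times H_2$. By (11) and (12),
$$
\mathbb P\big[\mathcal R_{K,\mathcal B}\ge c_2\sqrt k\big]\ge\mathbb P\big[S_{\mathcal B}(X,Y)\ge c_2\sqrt k\big]\ge\tfrac14e^{-Ck^{3/4}} .
$$
Given $t\ge1$, choose $k=\lceil(2t/c_2)^2\rceil$. Then $c_2\sqrt k>t$ and $k\le Ct^2$. The condition $n\ge4k/\varepsilon_0$ holds when $t\le c\sqrt n$ with $c$ small enough. This completes the proof. ∎

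### 3.3 Proof of Theorem C

*Proof of Theorem C(i).* Let $K$ be balanced. By (4) and independence,
$$
\Big(\frac n{n+1}\Big)^2\mathbb E\,\mathcal R_{K,\mathcal B}=\sum_i\mathbb E|\langle X,b_i^*\rangle|\;\mathbb E|\langle b_i,Y\rangle| .
$$
For the standard basis the right-hand side is at most $\operatorname{tr}\Sigma$. For any basis it is at least
$$
\frac12\sum_i|\Sigma^{1/2}b_i^*|\,|\Sigma^{1/2}b_i|\ge\frac12\sum_i\langle\Sigma b_i^*,b_i\rangle=\frac12\operatorname{tr}\Sigma .
$$
This proves (2). The first inequality in (3) is contained in Lemma 3.2.

For the second, we bound the Fisher information of a sum, in the spirit of Stam [21]. Let $X'$ and $Y'$ be independent, with densities proportional to $e^{-\|x\|_K}$ and $e^{-\|y\|_{K^\circ}}$. Integration in polar coordinates shows that both have covariance matrix $(n+1)(n+2)\Sigma$.

Let $\rho$ be the density of $Z=X'+Y'$. Translating one or the other factor in the convolution, we obtain
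$$
|\log\rho(z+w)-\log\rho(z)|\le\min\{\|w\|_K,\|w\|_{K^\circ}\},\qquad z,w\in\mathbb R^n .
$$
Hence $\nabla\log\rho\in K^\circ\cap K$ almost everywhere, and therefore $|\nabla\log\rho|^2\le1$. Integration by parts gives $\mathbb E[Z_i\,\partial_i\log\rho(Z)]=-1$. By the Cauchy–Schwarz inequality,
$$
1\ge\sum_i\mathbb E\big(\partial_i\log\rho(Z)\big)^2\ge\sum_i\frac1{\mathbb EZ_i^2}=\frac1{2(n+1)(n+2)}\sum_i\frac1{\sigma_i}.
$$
∎

*Proof of Theorem C(ii).* Put $\tau_i=ns_i$, so that $\sum_i\tau_i\le An$ and $\sum_i1/\tau_i\le An$. Let $B=160A$ and
$$
J_+=\{i:\tau_i>B^2\},\qquad J_-=\{i:\tau_i<B^{-2}\},\qquad J=J_+\cup J_- .
$$
Each of $J_\pm$ has at most $An/B^2$ elements. If $J$ is empty, the Euclidean ball has the required property. Otherwise, put $k=\#J$ and $N=n-k\ge n/2$. We index the coordinates of $\mathbb R^k$ by $J$ and those of $\mathbb R^N$ by its complement.

Define $\tau_i'=\tau_i/B$ on $J_+$, $\tau_i'=B\tau_i$ on $J_-$, and $\tau_i'=1$ outside $J$. Then $B^{-2}\le\tau_i'/\tau_i\le B^2$ for all $i$, and
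$$
\sum_{i\in J}\tau_i'\le\frac{2An}B=\frac n{80},\qquad\sum_{i\in J}\frac1{\tau_i'}\le\frac{2An}B=\frac n{80}.
$$

We apply Lemma 3.4 with
$$
D_1=D_2=\operatorname{conv}\big\{\pm\sqrt{n\tau_i'}\,e_i:i\in J\big\},\qquad T_1=T_2=\big\{\xi:|\xi|^2\le\tfrac1{20}\big\}.
$$
The scalar product on $D_1^\circ\times D_2^\circ$ is at most $\sum_{i\in J}1/(n\tau_i')\le1/80$, so part (b) of the lemma applies.

Under both $\operatorname{Unif}(K_1)$ and $\operatorname{Unif}(K_2)$, a coordinate $i\in J$ has variance
$$
\frac{2n\tau_i'}{(n+1)(n+2)} . \tag{13}
$$
Thus $\int|\xi|^2d\mu_\nu\le1/40$, and $\mu_\nu(T_\nu)\ge1/2$. Lemma 3.4 yields an unconditional body $K$ with
$$
K\subset K_1,\qquad K^\circ\subset K_2,\qquad \operatorname{vol}(K)\ge\tfrac1{50}\operatorname{vol}(K_1),\qquad\operatorname{vol}(K^\circ)\ge\tfrac1{50}\operatorname{vol}(K_2).
$$

Suppose that a coordinate has variance $w^2$ under $\operatorname{Unif}(K_1)$. Under $\operatorname{Unif}(K)$ it then has variance at most $50w^2$. It also has density at most $50/w$, and hence variance at least $cw^2$. The same comparison holds between $K_2$ and $K^\circ$.

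A coordinate $i\notin J$ has variances
$$
\frac{2\alpha^2}{(n+1)(n+2)}\qquad\text{and}\qquad\frac{\beta^2}3\,\frac{(N+1)(N+2)}{(n+1)(n+2)}
$$
under $\operatorname{Unif}(K_1)$ and $\operatorname{Unif}(K_2)$, respectively. Their product has order $n^{-2}$, because $\alpha\beta=10/9$ and $N\ge n/2$. Together with (13), this shows that for all $i$,
$$
c\,\frac{\tau_i'}n\le\sqrt{\mathbb EX_i^2\;\mathbb EY_i^2}\le C\,\frac{\tau_i'}n .
$$
Since $K$ is unconditional, both covariance matrices are diagonal. The numbers in the middle are therefore the $\sigma_i(K)$, in some order. Each is within a factor $CB^2$ of the corresponding $s_i$, and such bounds are preserved under decreasing rearrangement. ∎
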